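# On the Limits of Approximate Oracles in PAC RL with Rich Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the oracles used for PAC reinforcement learning with rich observations can be weakened. When the hidden dynamics are deterministic and the optimal policy and value function are realizable, VALOR (Dann et al., 2018) is efficient given cost-sensitive classification over policies and linear programming over value functions. We prove that the first oracle cannot be relaxed by any constant factor. For every $C>1$, there is a classification oracle whose regret is at most $C$ times the best in its class, plus a vanishing term, with which every algorithm needs exponential time. The bound is unconditional, and it holds even if the hidden states are visible and the dynamics and value class are known. We give algorithms that match its rate of growth in the horizon. In contrast, the second oracle can be replaced, at polynomial cost, by a regression learner that works only on well-specified data.

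## 1 Introduction

We consider episodic reinforcement learning (RL) in which a few hidden states generate rich observations. Such problems can be learned from polynomially many episodes when the optimal policy and value function lie in given classes $\Pi$ and $\mathcal G$ [2, 3]. For deterministic hidden dynamics, Dann et al. [1] showed that the computation can also be polynomial, given two oracles. Their algorithm, VALOR, uses cost-sensitive classification (CSC) over $\Pi$ and linear programming (LP) over $\mathcal G$.

Both oracles must optimize to a small additive error, even on data that the class fits poorly. Many efficient learners promise less. Some compete with the best hypothesis only up to a constant factor [4], which may be arbitrarily close to one [5]. Others work only if the class contains the true regression function [6]. Since the RL problem is itself realizable, one might expect such learners to suffice. At horizon one they do, because a constant multiple of zero approximation error is still zero.

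In this paper we show that the two oracles behave in opposite ways at longer horizons. Section 4 proves that losing *any* constant factor in classification, even $1.01$, makes the problem exponentially hard for all algorithms. Section 5 shows that the LP oracle can be weakened all the way to well-specified regression. The table summarizes the results for horizon $H$, $K$ actions and target error $\epsilon$.

| Access to $\Pi$ | Access to $\mathcal G$ | Cost |
|---|---|---|
| exact CSC | LP | polynomial [1] |
| $C$-approximate CSC, $C>1$ | unrestricted | at least $\min\{C^{\Omega(H)},\,e^{\Omega(K)}/H\}$ (Theorem 1) |
| $C$-approximate CSC | LP | at most $\mathrm{poly}\cdot\min\{C^{O(H)},\,O(CH/\epsilon)^{K}\}$ (Theorem 2) |
| exact CSC | well-specified regression | polynomial (Theorem 3) |

## 2 Related Work

Much of the work following [1] assumes a class that contains the map from observations to hidden states [7, 8]. In that model, Golowich, Moitra and Rohatgi [9] show that regression suffices for deterministic dynamics, and they prove an oracle lower bound using stochastic dynamics. Rohatgi and Foster [10] identify minimal oracles for reward-free exploration, with and without resets, and give a cryptographic barrier for low-rank MDPs. These two papers are the closest to ours, and we adopt their view of oracles as statistical learners. Their positive results do not cover the model of [1], which has no decoder class and lets rewards depend on observations. The value-based method of [11] uses resets and an agnostic oracle.

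Exponential error amplification is known for particular algorithms, including Bellman backups [1, Appendix E.1] and policy search by dynamic programming [12]. There are also statistical lower bounds for learning with only a policy class [12, 13, 14]. Our instances are statistically easy, and our bound covers every algorithm. From [14] we borrow the device of using so many observations that none repeats.

Our upper bounds use the depth-first search of [1, 2], together with the two-sample and roll-out tests of [1, Appendix C]. The local search in Theorem 3 follows the pattern of multicalibration and swap-agnostic boosting [15, 16], with prices on actions as in auction algorithms [17].

## 3 Setting and Background

We work in the model of [1]. There are $H$ levels, $K$ actions and at most $M$ hidden states per level. The initial state and the transitions are deterministic. Each state $s$ emits an observation $x$ from a fixed distribution, and $x$ determines $s$. The reward for action $a$ has mean $r_a(x)$. Rewards are nonnegative and sum to at most one in every episode.

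A *path* $p$ is a sequence of actions, so it determines a state. We write $\langle f\rangle_p$ for the mean of $f(x)$ at that state and $p\circ a$ for the extended path. Let $g^\star$ be the optimal value function, $V^\star(p)=\langle g^\star\rangle_p$ and $V^p_a=V^\star(p\circ a)$, with value zero beyond level $H$. For observations emitted at $p$,
$$g^\star(x)=\max_a\,\big(r_a(x)+V^p_a\big).\tag{1}$$
We assume that $g^\star\in\mathcal G$ and that some $\pi^\star\in\Pi$ attains the maximum in (1) everywhere. Both classes are finite. The goal is a policy $\hat\pi$ with $V^\star-V^{\hat\pi}\le\epsilon$. We allow $\hat\pi$ to randomize and to depend on the history.

### 3.1 Function Classes and Learning Oracles

We describe classification by payoffs rather than costs. For a distribution $P$ over pairs $(x,y)$ with $y\in[0,1]^K$, put
$$J_P(\pi)=\mathbf E\,y(\pi(x)),\qquad \mathrm{reg}_P(\pi)=\mathbf E\max_a\mathbf E[y(a)\mid x]-J_P(\pi).$$

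**Definition 1 (Approximate CSC).** A *$C$-approximate CSC oracle* maps finite data sets to policies. For every $P$ and all $\alpha,\delta\in(0,1)$, given at least $n_\Pi(\alpha,\delta)$ independent examples from $P$, its output satisfies
$$\mathrm{reg}_P(\hat\pi)\le C\min_{\pi\in\Pi}\mathrm{reg}_P(\pi)+\alpha$$
with probability at least $1-\delta$. It is *exact* if $C=1$, and *proper* if its outputs lie in $\Pi$.

The CSC oracle of [1] is exact by uniform convergence. Definition 1 also implies a factor-$C$ guarantee for the total cost $1-J_P$, so our lower bound applies to that weaker notion of approximation too.

**Definition 2 (Well-specified regression).** This oracle receives $n_{\mathcal G}(\alpha)$ independent examples $(x,y)$ with $y\in\{0,1\}$ and returns a $[0,1]$-valued function $\hat g$. If $\mathbf E[y\mid x]=g(x)$ for some $g\in\mathcal G$, then $\mathbf E|\hat g(x)-g(x)|\le\alpha$ with probability at least $3/4$. Otherwise nothing is promised.

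As in [1], an algorithm reaches $\Pi$ only through its oracle. It may submit arbitrary data sets, independent or not, and may evaluate the returned functions anywhere.

## 4 Approximate Classification is not Enough

**Theorem 1 (Lower bound).** *Fix $1<\lambda<C$. There are constants $c>0$, $D$ and $K_0$ such that, for all $K\ge K_0$ and $H\ge2$, some distribution over environments, policy classes and oracles has the following properties.*

1. *The dynamics are deterministic and $M\le K^D$. The dynamics, the map $x\mapsto s$ and the class $\mathcal G$ are fixed and known. Moreover, $g^\star\in\mathcal G$, $\pi^\star\in\Pi$ and $\log(|\mathcal G||\Pi|)\le\mathrm{poly}(K,H)$.*
2. *The oracle is proper and $C$-approximate, with $n_\Pi(\alpha,\delta)=\mathrm{poly}(K,H)\,\alpha^{-4}\log(2/\delta)$.*
3. *Suppose an algorithm uses at most $e^{cK}/H$ episodes and oracle calls, with at most $\lambda^{4H}$ examples per call. Then, with probability at least $9/10$, its output satisfies $V^\star-V^{\hat\pi}\ge c/(K^2H)$.*

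Taking $K=H$ gives a lower bound of $e^{\Omega(H)}$ while all other parameters are polynomial in $H$. The algorithm's internal computation is unrestricted, so no oracle for $\mathcal G$ can help.

The oracle in Theorem 1 solves every one-step problem for which $\Pi$ contains an optimal policy. Hence realizable RL with deterministic dynamics has no efficient black-box reduction to its own one-step case.

**Proof Sketch of Theorem 1.** States are secretly *high* or *low*. In a high state, an observation occasionally hides a trap, which is one action with a reduced reward. All other actions are optimal. The traps are calibrated so that an agent who cannot recognize them sees only fair coin flips.

Suppose that a small secret set of actions leads to low children, whose values are smaller by $\Delta$. Away from traps, these actions pay $\Lambda\Delta$ more than a fair coin, and the others pay $(\Lambda-1)\Delta$ more. Here $\Lambda$ is slightly below $C$.

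An agent who treats the children alike poses a classification problem in which constant policies have regret about $\Lambda\Delta$, while $\pi^\star$ has regret about $\Delta$. The oracle may therefore return a constant policy and reveal nothing. Yet this state is worth $\Lambda\Delta$ more than a state with no traps and only low children. A hidden gap of $\Delta$ at one level thus protects a hidden gap of $\Lambda\Delta$ at the level above.

Repeating this step would require an exponentially large tree, so we merge branches every $D$ levels. Each merge costs a constant factor, which is negligible per level when $D$ is large. The full proof is in Appendix A.

### 4.1 What is new compared to earlier amplification examples?

The examples in [1, 12] analyze a fixed update rule. Here the algorithm can guess values, filter or repeat examples, relabel actions, and mix data from different levels.

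We handle this freedom in two steps. First, conditional on everything the algorithm has seen, any data set defines payoffs that are affine in the hidden mean rewards. Second, Lemma 3 shows that every affine choice leaves a constant policy competitive, except with probability exponentially small in $K$.

### 4.2 Matching Upper Bounds

Theorem 1 leaves two ways out: very accurate calls, or very many calls. Either is sufficient.

**Theorem 2.** *Given an LP oracle for $\mathcal G$ and a $C$-approximate CSC oracle, an $\epsilon$-optimal policy can be found with probability at least $1-\delta$ using either*

- *(a) $O(M^2KH)$ CSC calls with accuracy $\alpha=\Theta(\epsilon/(KHC^H))$, or*
- *(b) $M^2KH\cdot O(CH/\epsilon)^K$ CSC calls with accuracy $\alpha=\Theta(\epsilon/(KH))$.*

*The work per call, including episodes and LP calls, is polynomial in $M$, $K$, $H$, $1/\alpha$, $n_\Pi$ and $\log(C|\mathcal G|/\delta)$.*

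With the oracle of Theorem 1, part (a) uses $\mathrm{poly}\cdot C^{4H}$ examples per call. Since $\lambda$ may be arbitrarily close to $C$, the base of the exponent in $H$ is sharp. By part (b), the exponent in $K$ is sharp up to a logarithmic factor.

## 5 Toward Minimal Oracles: Removing the Linear Programs

**Theorem 3.** *Suppose we have an exact CSC oracle and a well-specified regression oracle, both with polynomial sample complexity. Then an $\epsilon$-optimal policy can be found with probability at least $1-\delta$ using polynomially many episodes, oracle calls and basic operations.*

**Proof Sketch of Theorem 3.** To compare a new path $q$ with an old path $p$, we would like to learn $g^\star$ on both. By (1), correct labels at $q$ depend on the $K$ unknown numbers $V^q_a$, which are too many to guess.

Instead, we use CSC to find prices $U_a$ and a partition of the observations into $K$ regions of nonnegligible mass. At these prices, no policy in $\Pi$ noticeably improves on action $a$ in region $a$. If $a$ maximizes $V^q_a-U_a$, then $a$ is nearly optimal in its region, and correct labels there depend on just one unknown number. Subdividing this region does the same for $p$.

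Regression on the subregion then either distinguishes the two paths or bounds $\max_a(V^q_a-U_a)$. The latter gives an upper bound on $V^\star(q)$, and roll-outs give the matching lower bound. Appendix B proves Theorems 2 and 3.

## 6 Conclusion

For deterministic hidden dynamics, the value oracle needs to work only on well-specified data, while the policy oracle cannot lose any constant factor. Theorem 2 is polynomial when $C=1+O(\log H/H)$, and the range between this and constant $C>1$ remains open. Our lower bound concerns black-box access. We do not know whether an explicit policy class with an efficient approximate learner exhibits the same separation.

## References

[1] C. Dann, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. E. Schapire. On oracle-efficient PAC RL with rich observations. *NeurIPS*, 2018.

[2] A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.

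[3] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

[4] P. Awasthi, M.-F. Balcan, P. M. Long. The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, 2017.

[5] A. Daniely. A PTAS for agnostically learning halfspaces. *COLT*, 2015.

[6] S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.

[7] S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík, J. Langford. Provably efficient RL with rich observations via latent state decoding. *ICML*, 2019.

[8] D. Misra, M. Henaff, A. Krishnamurthy, J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. *ICML*, 2020.

[9] N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.

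[10] D. Rohatgi, D. J. Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632, 2025.

[11] Z. Mhammedi, D. J. Foster, A. Rakhlin. The power of resets in online reinforcement learning. *NeurIPS*, 2024.

[12] A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

[13] G. Li. The sample complexity of policy learning with mu-resets. arXiv:2608.07772, 2026.

[14] A. Sekhari, C. Dann, M. Mohri, Y. Mansour, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.

[15] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[16] P. Gopalan, M. Kim, O. Reingold. Swap agnostic learning, or characterizing omniprediction via multicalibration. *NeurIPS*, 2023.

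[17] D. P. Bertsekas. The auction algorithm: A distributed relaxation method for the assignment problem. *Annals of Operations Research*, 1988.

# Appendices

## A Analysis of the Lower Bound

Choose $\Lambda\in(\lambda,C)$. Put $\beta=1-1/\Lambda$ and $\kappa=(1-\Lambda/C)/4$, and choose a positive integer $D$ with $\Lambda\beta^{1/D}\ge\lambda$. Set
$$m=\lfloor\kappa K\rfloor,\qquad \rho=\kappa/K^2,\qquad N=2^K,\qquad d=\lceil16K^2/\kappa\rceil,\qquad C'=(1-\kappa)C>1.$$
We take $K$ large enough that $m\ge1$ and $\rho\le1/\lambda$. The scale at level $h$ is
$$A_h=\frac\rho2\,\Lambda^{-(h-1)}\beta^{-\lfloor(h-1)/D\rfloor}\ \le\ \frac\rho2\,\lambda^{-(h-1)}.\tag{2}$$

### A.1 The Environment

**States.** A state consists of a level and a word over $[K]$. The initial word is empty. A state is *full* if its word has length $D$. Action $a$ appends $a$ to a word that is not full, and replaces a full word by the one-letter word $a$. Thus $M\le K^D$, and a level $h\ge2$ is full exactly when $D$ divides $h-1$. By (2), for $h\ge2$,
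$$A_{h-1}/\Lambda=\begin{cases}\beta A_h&\text{if level $h$ is full,}\\ A_h&\text{otherwise.}\end{cases}\tag{3}$$

**Marks.** States at one level whose words differ only in the last letter form a *sibling group*. The children of any state form such a group. Independently in each group, mark a uniformly random set of $m$ states.

A state is *low* if some nonempty prefix of its word, including the word itself, is marked at the corresponding level. Otherwise it is *high*. A child of a high or full state is low exactly when it is marked. All children of the remaining states are low.

**Observations.** State $s$ emits $x=(s,i)$ with $i$ uniform in $[N]$. Each observation receives a *type* $(b,j)$, drawn once, independently of the other types and of the marks. The trap $b$ equals each action with probability $\rho$ and equals $0$ otherwise. The label $j$ is uniform on $[K]\setminus\{b\}$, so its marginal distribution is uniform on $[K]$.

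**Rewards.** At a high state of level $h<H$, let $\theta_a=A_h$ if child $a$ is marked and $\theta_a=\beta A_h$ otherwise. At a high state of level $H$, let $\theta_a=A_{H-1}/\Lambda$ for all $a$. At low states, let $\theta=0$. Define
$$z_a=\theta_a\big(1-\mathbf 1\{b=a\}/\rho\big).\tag{4}$$
Action $a$ pays $1/H$ with probability $1/2+z_a$ and pays zero otherwise. This is a valid probability because $\theta_a\le\rho/2$. Averaged over the type, $z$ has mean zero.

**Lemma 1.** *There are numbers $v_h$, independent of the marks and types, such that $Hg^\star$ equals $v_h$ on high states of level $h$ and $v_h-A_{h-1}/\Lambda$ on low ones. At a high state, every action except the trap is optimal.*

*Proof.* At level $H$, take $v_H=1/2+A_{H-1}/\Lambda$. Now let $h<H$ and assume the claim at level $h+1$. We multiply all values by $H$.

At a high state, an unmarked action that is not the trap is worth $v_h:=1/2+\beta A_h+v_{h+1}$. A marked one is worth $1/2+A_h+v_{h+1}-A_h/\Lambda$, which is the same. A trap is worth less.

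A low state that is not full has only low children, so it is worth $v_h-A_h$. A low full state has a high child, so it is worth $v_h-\beta A_h$. Equation (3) completes the induction. ∎

### A.2 The Classes and the Oracle

Let $\mathcal G$ contain all functions that assign to each state one of the values allowed for $g^\star$ by Lemma 1. Let $\pi^\star(x)$ be the label $j$ of $x$ at high states, and a fixed optimal action at each low state.

Let $\Pi_0$ contain the policies that are constant on each state, apart from at most $d$ observations per state. Set $\Pi=\Pi_0\cup\{\pi^\star\}$. Part 1 of Theorem 1 now holds.

Let $\Psi_n$ contain the policies that agree with a function of the state and type outside at most $\sqrt n$ observations. Then $\pi^\star\in\Psi_n$ and $\log|\Psi_n\cup\Pi_0|\le\sqrt n\,\mathrm{poly}(K,H)$.

Given $n$ examples, let $\hat J$ denote the empirical payoff. The oracle computes $\hat B=\max_{\psi\in\Psi_n}\hat J(\psi)$ and a maximizer $\hat\pi_0$ of $\hat J$ over $\Pi_0$, breaking ties in a fixed order. It returns $\hat\pi_0$ if
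$$\hat B-\hat J(\hat\pi_0)\le C\big(\hat B-\hat J(\pi^\star)\big)+\zeta_n,\qquad \zeta_n=3CMH\sqrt K\,n^{-1/4},\tag{5}$$
and returns $\pi^\star$ otherwise. Note that $\hat\pi_0$ depends only on the data set.

**Lemma 2.** *For all marks and types, this oracle satisfies part 2 of Theorem 1.*

*Proof.* With probability at least $1-\delta$, we have $|\hat J-J_P|\le\eta$ on $\Psi_n\cup\Pi_0$, where $\eta^2=\log(2|\Psi_n\cup\Pi_0|/\delta)/(2n)$. In particular, $\hat B$ exceeds the Bayes payoff by at most $\eta$.

If (5) holds, then $\mathrm{reg}_P(\hat\pi_0)\le C\,\mathrm{reg}_P(\pi^\star)+\zeta_n+2C\eta$. Also $\mathrm{reg}_P(\hat\pi_0)\le\min_{\pi\in\Pi_0}\mathrm{reg}_P(\pi)+2\eta$.

If (5) fails, then $\hat J(\pi^\star)>\hat J(\hat\pi_0)$, since $\hat B\ge\hat J(\pi^\star)$. So $\pi^\star$ maximizes $\hat J$ over $\Pi$, and its regret is within $2\eta$ of the minimum.

In both cases the additive error is at most $\zeta_n+2C\eta$, which is at most $\alpha$ for the stated sample size. ∎

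### A.3 An Inequality for a Single State

**Lemma 3.** *Fix $A>0$ and affine functions $Y_1,\dots,Y_K:\mathbb R^K\to\mathbb R$. Draw a uniformly random $m$-subset $I\subset[K]$. Let $\theta_a=A$ on $I$ and $\theta_a=\beta A$ elsewhere. With $z$ as in (4) and expectations over the type $(b,j)$, define*
$$B=\mathbf E\max_aY_a(z),\qquad B^\star=\mathbf E\,Y_j(z),\qquad B^0=\max_aY_a(0).$$
*With probability at least $1-e^{-m^2/K}$ over $I$, we have $B-B^0\le C'(B-B^\star)$.*

*Proof.* Write $Y_a(z)=c_a+\sum_kL_{ak}z_k$. Since $\mathbf Ez=0$, subtracting one affine function from every $Y_a$ shifts $B$, $B^\star$ and $B^0$ equally. We may therefore assume that $\max_ac_a=0$ and that $\min_aL_{ak}=0$ for every $k$. Then $B^0=0$ and all $L_{ak}\ge0$.

Let $u_a=Y_a(\theta)$, with maximum $u\ge0$ and average $\bar u$. Without a trap, $Y_a(z)=u_a$. With trap $b$, we have $Y_a(z)=u_a-L_{ab}\theta_b/\rho$. Hence $B\le u$, and
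$$B^\star=\bar u-\frac1{K-1}\sum_{a\ne k}L_{ak}\theta_k\ \le\ \frac1K\sum_a(c_a+L_{aa}\theta_a)\ \le\ \bar u.\tag{6}$$

For each trap $b$, some action has $L_{ab}=0$. Thus $B\ge(1-K\rho)u+K\rho\min_au_a$. Also $u-\min_au_a\le K(u-\bar u)\le K(u-B^\star)$. Since $K^2\rho=\kappa$, these give
$$B-B^\star\ge(1-\kappa)(u-B^\star).\tag{7}$$

Let $I'$ consist of the $m$ actions with the largest $t_a:=c_a+L_{aa}\beta A$, with ties broken in a fixed order. This set does not depend on $I$. It therefore meets $I$ except with probability at most $(1-m/K)^m\le e^{-m^2/K}$.

Take $i\in I\cap I'$. Since $c_i\le0$ and $\beta<1$,
$$u\ge c_i+L_{ii}A\ge t_i/\beta.$$
Every $a\notin I\cup I'$ thus has $c_a+L_{aa}\theta_a=t_a\le t_i\le\beta u$. For the other actions, of which there are at most $2\kappa K$, this quantity is at most $u$. By (6),
$$u-B^\star\ge(1-2\kappa)(1-\beta)u=(1-2\kappa)u/\Lambda.$$
Combining this with (7) and $\Lambda=(1-4\kappa)C\le(1-\kappa)(1-2\kappa)C'$ gives $C'(B-B^\star)\ge u\ge B-B^0$. ∎

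### A.4 The Oracle Reveals Nothing

Define the *ideal run* of an algorithm by answering every call with $\hat\pi_0$, and by stopping as soon as the environment repeats an observation. Its transcript includes the algorithm's random coins.

If action $a$ was played at $x$, let $\ell_x(z)=1+2z_a$ when the reward was positive and $\ell_x(z)=1-2z_a$ when it was zero. If no action has been played at $x$, let $\ell_x=1$.

Given the marks and types, the probability of a transcript is $\prod_x\ell_x(z(x))$ times a factor that depends on neither. Each $\ell_x(z(x))$ has mean one over the type of $x$. Two facts follow:

- The transcript is independent of the marks.
- Given the transcript and the marks, the types are independent, and the type of $x$ has density $\ell_x(z)$ relative to its prior.

**Lemma 4.** *Consider a call in the ideal run with $n\le\lambda^{4H}$ examples. Conditional on the transcript so far, (5) fails with probability at most $4MHe^{-m^2/K}$.*

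*Proof.* Let $n_x$ be the number of examples with observation $x$, and let $S_x(a)\in[0,n_x]$ be their total payoff for action $a$. Call $x$ *heavy* if $n_x>\sqrt n$. At most $\sqrt n$ observations are heavy.

Fix a state, and write $S(\pi)=\sum_xS_x(\pi(x))$ for the sum over its observations. Except with probability $4e^{-m^2/K}$, we will find two rules on this state such that
$$S(\psi)-S(\pi)\le C\big(S(\psi)-S(\pi^\star)\big)+3C\sqrt K\,n^{3/4}.\tag{8}$$
The rule $\pi$ will be constant outside at most $d$ observations. The rule $\psi$ will depend only on the type outside the heavy observations.

This suffices. Joining the rules across states gives policies in $\Pi_0$ and $\Psi_n$. Sum (8) over states and divide by $n$. Since $C\ge1$, replacing $\hat J(\psi)$ by $\hat B$ and $\hat J(\pi)$ by $\hat J(\hat\pi_0)$ preserves the inequality and gives (5).

At a low state, take $\pi=\psi=\pi^\star$. At a high state, let $\mathrm{range}(x)=\max_aS_x(a)-\min_aS_x(a)$, and divide the observations into three sets:

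- $X_1$ contains the $d$ heavy observations of largest range, or all heavy ones if there are fewer.
- $X_2$ contains the remaining heavy observations.
- $X_3$ contains the observations that are not heavy.

*Step 1: expectations.* Put $Y_a(z)=\sum_{x\in X_2\cup X_3}S_x(a)\ell_x(z)$. These affine functions are determined by the transcript. In the notation of Lemma 3, $B^\star$ is the conditional expected payoff of $\pi^\star$ on $X_2\cup X_3$. Likewise, $B$ is that of the best function of the type, and $B^0$ is that of the best constant. We claim that
$$B-B^0\le C'(B-B^\star)+n^{3/4}.\tag{9}$$

At levels $h<H$, the marks of the children are independent of the transcript and of whether the state is high. So (9) follows from Lemma 3, except with probability $e^{-m^2/K}$.

At level $H$, each type's posterior is within total variation $\max_a\mathbf E|z_a|\le2A_H\le\lambda^{-H}$ of its prior. Under the prior the label is uniform, so $B^\star\le B^0+\lambda^{-H}n\le B^0+n^{3/4}$. Together with $B\ge B^\star$, this gives (9).

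Let $\psi$ maximize $S_x$ at each heavy observation. On $X_3$, let it be the function of the type with the largest conditional expected payoff on $X_3$. Let $\pi$ agree with $\psi$ on $X_1$ and play the constant attaining $B^0$ elsewhere.

Write $R_i=\sum_{x\in X_i}[S_x(\psi(x))-S_x(\pi^\star(x))]$. All terms of $R_1$ and $R_2$ are nonnegative, and $\mathbf ER_3\ge0$. The expected payoff of $\psi$ on $X_2\cup X_3$ is at least $B$. As $C'\ge1$, (9) implies
$$\mathbf E[S(\psi)-S(\pi)]\le C\big((1-\kappa)\mathbf ER_2+\mathbf ER_3\big)+n^{3/4}.\tag{10}$$

*Step 2: heavy observations.* We show that, except with probability $2e^{-K}$,
$$R_1+R_2\ge(1-\kappa)\mathbf ER_2.\tag{11}$$
This is immediate if $X_2$ is empty. Otherwise $|X_1|=d$. Let $\omega$ be the smallest range in $X_1$. The terms of $R_2$ are independent and lie in $[0,\omega]$. By the Chernoff bound, except with probability $e^{-K}$,
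$$R_2\ge\mathbf ER_2-\sqrt{2K\omega\,\mathbf ER_2}\ge(1-\kappa)\mathbf ER_2-\frac{K\omega}{2\kappa}.$$

Each label has posterior probability at least $(1-K\rho)(1-\rho)/K\ge1/(2K)$. Hence $\pi^\star$ plays a minimizer of $S_x$ on at least $d/(4K)$ observations of $X_1$, except with probability $e^{-d/(16K)}\le e^{-K}$. In that case $R_1\ge4K\omega/\kappa$, which proves (11).

*Step 3: the other observations.* The variable $Z=S(\psi)-S(\pi)-CR_3$ is a constant plus a sum of independent terms indexed by $X_3$. The term for $x$ lies in an interval of length at most $2Cn_x$, and $\sum_{x\in X_3}n_x^2\le n^{3/2}$. Hoeffding's inequality gives $Z\le\mathbf EZ+C\sqrt{2K}\,n^{3/4}$ except with probability $e^{-K}$.

By (10) and (11), $\mathbf EZ\le C(R_1+R_2)+n^{3/4}$. Since $R_1+R_2+R_3=S(\psi)-S(\pi^\star)$, we obtain (8). The total failure probability for this state is at most $e^{-m^2/K}+3e^{-K}\le4e^{-m^2/K}$. ∎

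### A.5 Proof of Theorem 1

Only part 3 remains. Let $c=\min\{\kappa^2/2,\ \beta\kappa/4\}$ and $T=e^{cK}/H$. The real and ideal runs coincide unless an observation repeats or (5) fails. By Lemma 4, this has probability at most
$$HT^2/N+4TMHe^{-m^2/K}\le e^{2cK}2^{-K}+4K^De^{cK-m^2/K}.$$
The right side tends to zero as $K$ grows, uniformly in $H$.

Consider the output of the ideal run. For large $K$, at least $3N/4$ observations of the initial state have never been seen, and their types still follow the prior. Sum, over these observations, the probability that the output policy plays the trap. The terms are independent, lie in $[0,1]$ and have mean $\rho$. So the sum is at least $\rho N/2$, except with probability $e^{-\rho N/24}$.

The initial state is high, and playing its trap loses at least $\beta A_1/(\rho H)=\beta/(2H)$. Therefore
$$V^\star-V^{\hat\pi}\ge\frac\rho2\cdot\frac\beta{2H}\ge\frac c{K^2H}.$$
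For sufficiently large $K_0$, the failure probabilities sum to at most $1/10$. ∎

**Remark.** The ties in this construction are not essential. Lower the reward probability of every action other than $\pi^\star(x)$ by a tiny $\iota>0$. Then $\pi^\star$ is the unique optimal policy, $g^\star$ is unchanged, and no policy gains value. The law of the run changes by at most $TH\iota$ in total variation.

## B Analysis of the Algorithms

Every estimate below is an average of bounded variables over fresh episodes, so Hoeffding's inequality determines its sample size. We divide the failure probability $\delta$ among the estimates and oracle calls, using the bounds on their number proved below. We argue on the event that none fails.

A one-step rule $\mu$ plays $a$ with probability $\mu_a(x)$. Its value with continuation values $v$ is
$$W_p(\mu,v)=\sum_a\langle\mu_a(r_a+v_a)\rangle_p.$$
Paths $p$ and $q$ *agree* on a list $\mathcal F$ of $[0,1]$-valued functions, with tolerance $\tau$, if
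$$|\langle f\rangle_p-\langle f\rangle_q|\le\tau\quad\text{and}\quad|\langle fr_a\rangle_p-\langle fr_a\rangle_q|\le\tau\qquad\text{for all }f\in\mathcal F\text{ and all }a.$$

### B.1 Depth-First Search

**Definition 3.** A *witness routine* has a factor $\Gamma\ge1$, an error $\gamma$ and a tolerance $\tau\le\gamma$. It receives paths $p,q$ at one level and a vector $v$ with $0\le v_a\le V^p_a$. It returns a rule $\mu$ and a list $\mathcal F$ such that, if $p$ and $q$ agree on $\mathcal F$, then
$$V^\star(q)\le W_p(\mu,v)+\Gamma e+\gamma,\qquad\text{where }e=\max_a(V^p_a-v_a).\tag{12}$$

The following procedure keeps a set of records at each level and returns a policy to be run from $q$. Beyond level $H$ it returns the empty policy.

> **Solve$(q)$**
>
> 1. For each record $(p,(\sigma_a),v)$ at the level of $q$:
>    - Run the witness routine on $(p,q,v)$ to obtain $(\mu,\mathcal F)$. Let $\sigma$ draw $a$ from $\mu$ and then follow $\sigma_a$.
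>    - At both $p$ and $q$, estimate the value of $\sigma$ and all $\langle f\rangle$ and $\langle fr_a\rangle$, for $f\in\mathcal F$, within $\tau/4$.
>    - If all corresponding estimates differ by at most $\tau/2$, return $\sigma$.
> 2. For each $a$, let $\sigma_a=\mathrm{Solve}(q\circ a)$. Use roll-outs to find $v_a\ge0$ with $0\le V^{\sigma_a}(q\circ a)-v_a\le\gamma$.
> 3. Store $(q,(\sigma_a),v)$. Run the witness routine on $(q,q,v)$, form $\sigma$ as in step 1, and return it.

**Lemma 5.** *Started at the empty path, Solve makes $O(M^2KH)$ witness calls and returns a policy with suboptimality at most $3\gamma H\Gamma^H$.*

*Proof.* Two paths to the same state pass the comparison in step 1. Hence each level stores at most $M$ records. There are at most $1+KMH$ calls to Solve, each with at most $M+1$ witness calls.

Let $e_h$ be the largest suboptimality of a policy returned at level $h$, so $e_{H+1}=0$. Every record at level $h$ satisfies $v_a\le V^p_a$ and $e\le e_{h+1}+\gamma$. Whenever $\sigma$ is returned, $p$ and $q$ agree on $\mathcal F$, where $p=q$ in step 3. Moreover,
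$$V^\sigma(q)\ge V^\sigma(p)-\tau\ge W_p(\mu,v)-\gamma.$$
By (12), $e_h\le\Gamma(e_{h+1}+\gamma)+2\gamma\le\Gamma(e_{h+1}+3\gamma)$. The claim follows by induction. ∎

From now on, take $\gamma=\epsilon/(3H\Gamma^H)$. It remains to build witness routines.

### B.2 Proof of Theorem 2

The LP oracle of [1] maximizes a linear combination of evaluations of $g\in\mathcal G$, up to a chosen additive error. One call on samples from $p$ and $q$ finds a function $\hat g$ that maximizes $\langle g\rangle_q-\langle g\rangle_p$ within $\gamma/4$. Set $\mathcal F=\{\hat g\}$ and $\tau=\gamma/4$. Agreement then implies $V^\star(q)\le V^\star(p)+\gamma/2$.

**(a)** At $p$, play a uniform action $a'$, observe the reward $r$, and form $y(a)=\mathbf 1\{a=a'\}(r+v_a)/2$. The payoff of a policy $\pi$ on these examples is $W_p(\pi,v)/(2K)$. Let $\mu$ be the oracle's answer, and put $\Phi=\langle\max_a(r_a+v_a)\rangle_p\le V^\star(p)$. Then
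$$V^\star(p)-W_p(\mu,v)\le V^\star(p)-\Phi+C\big(\Phi-W_p(\pi^\star,v)\big)+2K\alpha\le Ce+2K\alpha,\tag{13}$$
because $V^\star(p)-W_p(\pi^\star,v)\le e$. Choosing $\alpha=\gamma/(4K)$ gives (12) with $\Gamma=C$.

**(b)** Repeat the call in (a) with $v$ replaced by each vector $u$ of a grid in $[0,1]^K$.  Use spacing $\gamma/(8C)$ and accuracy $\alpha=\gamma/(16K)$. Let $u$ be $V^p$ rounded down to the grid. By (13), its answer $\mu_u$ satisfies
$$W_p(\mu_u,v)\ge W_p(\mu_u,u)-e\ge V^\star(p)-e-\gamma/4.$$
Estimate $W_p(\cdot,v)$ for every answer within $\gamma/8$, and select the best. This gives (12) with $\Gamma=1$. Lemma 5 completes both parts. ∎

### B.3 Balancing the Actions

A *split* of a function $w:\mathcal X\to[0,1]$ is a tuple $(w_a)$ of nonnegative functions summing to $w$. A *move from $a$* is a tuple $(f_b)$ of nonnegative functions with $\sum_bf_b\le w_a$. Its *gain* at $p$, under prices $U\in\mathbb R^K$, is
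$$\sum_b\big\langle f_b\,(r_b+U_b-r_a-U_a)\big\rangle_p.$$

**Lemma 6.** *Let $0<\nu\le1/K$, $0<\eta\le\nu/2$ and $v\in[0,1]^K$. Suppose a subroutine proposes a list of moves for any split of $w$ and any prices. With $O(1/(\eta^2\nu))$ calls to it, and polynomial further work, we can find a split and prices $U_a\in[v_a,v_a+6]$ such that:*

1. *every move proposed for this split and these prices has gain at most $\eta$ at $p$;*
2. *$\sum_a\langle w_a\rangle_p(U_a-v_a)\le2K\nu$;*
3. *if $\langle w\rangle_p\ge K\nu$, then $\langle w_a\rangle_p\ge\nu/2$ for every $a$.*

*Proof.* Write $m_a=\langle w_a\rangle_p$ and $\phi(t)=-\frac3\nu(\nu-t)_+^2$, so that $\phi'(t)=6(1-t/\nu)_+$. We use the potential
$$F=\sum_a\big[\langle w_a(r_a+v_a)\rangle_p+\phi(m_a)\big]\in[-3,2].$$

Start with $w_a=w/K$. In each iteration, set $U_a=v_a+\phi'(\hat m_a)$, using estimates $\hat m_a\ge0$ accurate enough that $|\phi'(\hat m_a)-\phi'(m_a)|\le\eta/16$. Obtain the proposals, and add every move that sends all of some $w_a$ to a single action. Estimate all gains within $\eta/4$. If no estimate exceeds $3\eta/4$, stop; this ensures part 1.

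Otherwise, choose a move $(f_b)$ from $a$ whose estimate exceeds $3\eta/4$. For every $b$, transfer $tf_b$ from $w_a$ to $w_b$, where $t=\eta\nu/32$. The derivative of $F$ along this move is at least $\eta/2-\eta/8$. The squared changes of the $m_a$ sum to at most $2t^2$, and $\phi'$ is $6/\nu$-Lipschitz. So $F$ increases by at least
$$3\eta t/8-6t^2/\nu=3\eta^2\nu/512,$$
which bounds the number of iterations.

Part 2 follows from $m_a\phi'(m_a)\le3\nu/2$ and the accuracy of the prices. For part 3, some $a$ has $m_a\ge\nu$, and hence $U_a\le1+\eta/16$. If $m_b<\nu/2$, then $U_b\ge3-\eta/16$. Sending all of $w_a$ to $b$ would gain at least $\nu(1-\eta/8)>\eta$, contrary to termination. ∎

The *policy move* of $\pi$ from $a$ is $f_b=w_a\mathbf 1\{\pi=b\}$. At any chosen path, an exact CSC oracle finds a policy whose move has gain at least that of $\pi^\star$ minus $\eta$. To do so, play a uniform action $a'$, use the payoffs $y(b)=w_a(x)\mathbf 1\{b=a'\}(r+U_b)/8$, and request accuracy $\eta/(8K)$. Call the result the *oracle move* from $a$ for that path.

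### B.4 Proof of Theorem 3

We construct a witness routine with $\Gamma=1$. Set
$$\nu=\frac\gamma{8K},\quad \nu'=\frac\nu{2K},\quad \alpha=\frac{\gamma\nu'}{48},\quad n_0=n_{\mathcal G}(\alpha),\quad \eta=\min\Big\{\alpha,\frac{\nu'}{56n_0}\Big\},\quad \tau=\frac\eta{9K}.$$

**The routine.** Apply Lemma 6 at $p$ to $w=1$, with parameters $\nu,\eta,v$. For a split $(w_a)$ and prices $U$, make the following proposals for each $a$:

- Propose the oracle move from $a$ for the path $q$.
- Apply Lemma 6 again, at $p$, to the function $w_a$, with parameters $\nu',\eta,0$. In this inner application, propose the oracle moves for $p$. It returns a split $(w_{ab})_b$ and prices $U^a$. For each $b$, propose the outer move that sends $w_{ab}$ from $a$ to $b$.

From here on, these symbols refer to the last outer iteration. Set $\mu_a=w_a$. Applying part 3 of Lemma 6 twice gives $\langle w_{ab}\rangle_p\ge\nu'/2$ for all $a,b$.

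For every $a,b$, and all multiples $t,t'\in[0,1]$ of $\eta$, generate regression examples as follows. Choose $p$ or $q$ by a fair coin, observe $x$, and keep it with probability $w_{ab}(x)$. At $q$, play $a$ and draw a Bernoulli label with mean $\min\{1,r+t\}$. At $p$, play $b$ and use $\min\{1,r+t'\}$. Each attempt is kept with probability at least $\nu'/4$.

Call the regression oracle on $n_0$ such examples, and repeat logarithmically many times with fresh data. Let $\mathcal F$ contain all $w_a$, all $w_{ab}$, the components of the final oracle moves for $q$, and $w_{ab}\hat g$ for every corresponding regression output $\hat g$.

These functions are circuits of polynomial size over the oracle outputs, so the routine has polynomial cost. Now assume that $p$ and $q$ agree on $\mathcal F$. We prove (12).

**Step 1: a region with nearly optimal actions.** By agreement, the gains at $p$ and $q$ of each outer oracle move differ by at most $9K\tau=\eta$. Its gain at $p$ is at most $\eta$. Therefore, for every action $k$,
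$$\langle w_k(r_{\pi^\star}+U_{\pi^\star}-r_k-U_k)\rangle_q\le3\eta.\tag{14}$$
Choose $a$ to maximize $V^q_a-U_a$, and call the maximum $u$. Choose $b$ to maximize $V^p_b-U^a_b$, and write $w=w_{ab}$. By (1), (14) and the choice of $a$,
$$\langle w(g^\star-r_a-V^q_a)\rangle_q\le\langle w_a(g^\star-r_a-V^q_a)\rangle_q\le3\eta.\tag{15}$$
The same argument for the inner split at $p$ gives
$$\langle w(g^\star-r_b-V^p_b)\rangle_p\le2\eta.\tag{16}$$
The integrands in (15) and (16) are nonnegative.

**Step 2: one regression succeeds.** Let $t$ and $t'$ be $V^q_a$ and $V^p_b$ rounded down to the grid. The labels are then never clipped, because total rewards are at most one.

By (15) and (16), each label can be coupled to a Bernoulli variable with mean $g^\star(x)$, with disagreement probability at most $7\eta/(\nu'/2)$. All $n_0$ labels therefore match those of a well-specified sample with probability at least $3/4$. Each repetition succeeds with probability at least $1/2$. So, with high probability, some output satisfies
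$$\langle w|\hat g-g^\star|\rangle_p+\langle w|\hat g-g^\star|\rangle_q\le2\alpha.$$
Up to this point we have used agreement only on functions fixed before the regression samples were drawn. Agreement on $w\hat g$ now gives
$$\langle wg^\star\rangle_q\le\langle wg^\star\rangle_p+2\alpha+\tau.\tag{17}$$

**Step 3: bounding $u$.** By (1), agreement on $w$, and $V^q_a=U_a+u\in[0,1]$,
$$\langle wg^\star\rangle_q\ge\langle w(r_a+U_a)\rangle_p+u\langle w\rangle_p-2\tau.$$
On the other hand, $V^p_b\le v_b+e\le U_b+e$, and the move sending $w$ from $a$ to $b$ gains at most $\eta$. With (16), this yields
$$\langle wg^\star\rangle_p\le\langle w(r_a+U_a)\rangle_p+e\langle w\rangle_p+3\eta.$$
Substituting both bounds in (17),
$$u\le e+\frac{2\alpha+3\tau+3\eta}{\nu'/2}\le e+\frac\gamma4.$$

**Step 4: bounding $V^\star(q)$.** We have $V^q_k\le U_k+u$ for every $k$. Apply, in order, (14), agreement on the $w_k$, and part 2 of Lemma 6:
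$$\begin{aligned}
V^\star(q)&\le u+\sum_k\langle w_k(r_k+U_k)\rangle_q+3K\eta\\
&\le u+\sum_k\langle w_k(r_k+U_k)\rangle_p+4K\eta\\
&\le u+W_p(\mu,v)+2K\nu+4K\eta\\
&\le W_p(\mu,v)+e+\gamma.
\end{aligned}$$
This is (12) with $\Gamma=1$, and Lemma 5 completes the proof. ∎
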